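# Cursed Signaling with Gradual Education: A Folk Theorem near Full Cursedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Tan (2025) show that cursedness reduces wasteful education and compresses wages in Spence's job market game, and that with two types a cursed intuitive criterion selects one outcome. We ask how much of this remains when the firm sees education accumulate over $T$ periods, with payoffs unchanged. For finitely many types and multiplicatively separable costs, we determine the limit set of deterministic outcomes of Cursed Sequential Equilibrium as cursedness $\chi\to1$ and $(1-\chi)T\to\infty$. It consists of all incentive compatible, individually rational allocations in which each type's wage lies between the lowest and highest mean productivity of a group containing that type. The cursed intuitive criterion, applied period by period, removes none of this set, and the condition on the horizon is necessary. Under a mild condition on the types, wages can also be more dispersed than productivity at every fixed $\chi\in(0,1)$ if $T$ is large. Two periods suffice if $\chi$ is small.

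## 1 Introduction

Education takes years, and employers see transcripts as well as degrees. The model of Spence (1973) compresses this process into a single choice. When the employer is Bayesian, the basic accounting of the model does not depend on that simplification. However the record is divided, the wage is a conditional expectation of productivity. Wages therefore have the same mean as productivity, and no greater variance.

Lin and Tan (2025) study the single-choice game with a *cursed* employer, who underestimates the link between a worker's type and behavior (Eyster and Rabin, 2005). They use the Cursed Sequential Equilibrium (CSE) of Fong, Lin, and Palfrey (2025), in which $\chi\in[0,1]$ measures the bias. They reach three conclusions. Education falls as $\chi$ rises and vanishes as $\chi\to1$. Wages are pulled toward mean productivity. With two types, a cursed version of the Intuitive Criterion of Cho and Kreps (1987) selects the least-cost separating outcome for every $\chi<1$.

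How far do these conclusions extend? CSE was designed for multi-stage games, so we keep the payoffs and let the worker acquire education over $T$ periods. The firm still makes one offer, at the end. Section 2 describes this game. We assume finitely many types and costs of the form $g(e)/t_j$, a form shared by all the parametric cost functions in Lin and Tan.

In Section 3 we give an exact answer near full cursedness. Call a wage *plausible* for a type if it lies between the lowest and highest mean productivity of a group of types containing it. Let $\mathcal A$ be the set of incentive compatible, individually rational allocations with plausible wages. For all $\chi\in(0,1)$ and $T$, every deterministic equilibrium outcome lies in a copy of $\mathcal A$ scaled by $1-\chi^T$ (Proposition 1). Conversely, every point of $\mathcal A$ is approximately a pure equilibrium outcome once $\chi$ is near one and $(1-\chi)T$ is large (Proposition 2). Thus, as $\chi\to1$, the collapse to zero education found by Lin and Tan persists exactly when $(1-\chi)T\to0$. All of $\mathcal A$ is reached exactly when $(1-\chi)T\to\infty$.

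In Section 4 we show that the cursed intuitive criterion, imposed in every period, does not shrink the limit set, even with two types.

Section 5 turns to wages. With a fine uniform grid of types, the limit set includes outcomes in which everyone earns almost the top productivity without studying. It also includes outcomes with almost three times the variance of productivity, and outcomes that waste more than any equilibrium with a Bayesian firm. A smaller reversal of wage compression is possible at every $\chi\in(0,1)$, given enough periods and a mild condition on the types (Proposition 4).

The closest earlier work on the mechanism is Azrieli and Das (2025), who make the non-Bayesian persuasion model of de Clippel and Zhang (2022) sequential. Their conservative receiver updates by the same formula as our firm. They observe that repeating a signal keeps moving such a receiver, and that a sender can thereby raise the average belief above the prior. They also show that this manipulation has limits. We use their repetition idea. Kobayashi (2025) studies which updating rules make sequential persuasion valuable. Levy, Moreno de Barreda, and Razin (2022) obtain full manipulation of a receiver who neglects correlation.

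The senders in those papers commit to experiments. Our worker knows their type and cannot commit, so each step must be optimal for every type after every history. Most of our proof addresses this requirement. Its use of promised continuation payoffs follows the repeated games literature (Benoît and Krishna, 1985; Abreu, Pearce, and Stacchetti, 1990). Nöldeke and van Damme (1990) and Swinkels (1999) also study education over time, but with Bayesian firms that can make early offers.

## 2 Cursed Sequential Equilibrium with Gradual Education

The worker has one of $n\ge2$ types, with productivities $0\le\theta_1<\dots<\theta_n$ and a full-support prior $F$. For a belief $\mu$, write $m(\mu)=\sum_j\mu_j\theta_j$. Let $\bar\theta=m(F)$, and let $\delta_j$ be the point mass on type $j$.

Total education $e$ costs type $j$ the amount $g(e)/t_j$, where $0<t_1<\dots<t_n$ and $g$ is an increasing bijection of $\mathbb R_+$. The costs $e/\theta$ and $e^2/\theta$ are examples. We measure education by $x=g(e)$ and multiply type $j$'s utility by $t_j$. A wage $w$ and education $x$ then give the payoff
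$$t_jw-x .$$

In each of $T$ periods the worker publicly adds an increment $b\ge0$ to $x$. After period $T$ the firm, whose payoff is $-(w-\theta)^2$, offers a wage. There is no discounting. The case $T=1$ has the timing of Lin and Tan.

A history $h$ is a list of past increments. A strategy gives each type $j$ a finitely supported distribution $\sigma_j(\cdot|h)$ over increments. If the firm holds belief $\mu(h)$, the average strategy is $\bar\sigma(b|h)=\sum_j\mu_j(h)\sigma_j(b|h)$. In CSE the firm updates each period as though type $j$ played $\chi\bar\sigma+(1-\chi)\sigma_j$. Applying Bayes' rule to this perception gives the formula of Fong, Lin, and Palfrey:
$$\mu(hb)=\chi\,\mu(h)+(1-\chi)\,\nu(hb),\qquad \nu_j(hb)=\frac{\mu_j(h)\sigma_j(b|h)}{\bar\sigma(b|h)}\quad\text{if }\bar\sigma(b|h)>0. \tag{1}$$

Unless stated otherwise, $0<\chi<1$, so beliefs always have full support. An increment with $\bar\sigma(b|h)=0$ is *off path at $h$*. After it, $\nu(hb)$ may be any distribution. On a finite set of increments this is exactly $\chi$-consistency, because trembles asymptotically proportional to $\nu_j/\mu_j(h)$ generate any $\nu$. Like Lin and Tan, we apply the same restriction to a continuum of education levels.

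**Definition 1.** A *$\chi$-CSE* consists of strategies and beliefs such that the beliefs start at $F$ and obey (1), the final wage is $m(\mu(h))$, and every type's strategy is optimal after every history.

An *allocation* is a list $(x_j,w_j)_{j\le n}$. An equilibrium *yields* it if each type $j$ ends with $(x_j,w_j)$ with probability one. Every pure equilibrium yields an allocation. Let $\mathcal E(\chi,T)$ be the set of allocations yielded by some $\chi$-CSE. Distances are in the maximum norm.

Two allocations serve as benchmarks. In $a^0$, every type has no education and earns $\bar\theta$. In the rational Riley (1979) allocation $(r,\theta)$, type $j$ earns $\theta_j$ and has education $r_j$, where
$$r_1=0,\qquad r_{j+1}=r_j+t_j(\theta_{j+1}-\theta_j).$$

## 3 Equilibrium Allocations

For a full-support belief $\mu$, let
$$m_j^-(\mu)=\min_{A\ni j}m(\mu(\cdot|A)),\qquad m_j^+(\mu)=\max_{A\ni j}m(\mu(\cdot|A)),$$
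where $A$ ranges over sets of types.

**Definition 2.** The set $\mathcal A$ consists of the allocations with $x\ge0$ such that, for all types $j$ and $l$:

1. (incentive compatibility) $t_jw_j-x_j\ge t_jw_l-x_l$;
2. (individual rationality) $t_jw_j-x_j\ge t_j\theta_1$;
3. (plausibility) $m_j^-(F)\le w_j\le m_j^+(F)$.

This is a compact convex polytope containing both benchmarks. Plausibility is checked one type at a time. The same few able workers can therefore justify a high wage for each of the other types, and the firm need not break even.

**Proposition 1.** *For every $\chi\in(0,1)$ and $T\ge1$,*
$$\mathcal E(\chi,T)\subseteq\chi^Ta^0+(1-\chi^T)\mathcal A\subseteq\mathcal A.$$
*In any $\chi$-CSE, including one with random outcomes, the vector of worker payoffs is that of some allocation in the middle set.*

Our main result is that this bound is attained in the limit.

**Proposition 2.** *For every $\eta>0$ there are $\bar\chi<1$ and $C<\infty$ with the following property. If $\bar\chi<\chi<1$ and $(1-\chi)T\ge C$, then every allocation in $\mathcal A$ is within $\eta$ of one yielded by a pure $\chi$-CSE.*

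**Corollary 1.** *Consider a sequence of pairs $(\chi,T)$ with $\chi\to1$. In Hausdorff distance, $\mathcal E(\chi,T)\to\mathcal A$ if and only if $(1-\chi)T\to\infty$. Also, $\mathcal E(\chi,T)\to\{a^0\}$ if and only if $(1-\chi)T\to0$.*

The construction behind Proposition 2 works as follows. Type $i$ takes a small increment that no other type takes. A Bayesian firm would now know the type, but a highly cursed firm barely updates. A long pause follows, during which the strategies tell a group $A\ni i$ to add nothing and tell the other types to leave by adding something. The firm reads each period of the pause as fresh evidence for $A$. When its estimate is near $w_i$, type $i$ completes the education $x_i$.

The difficulty lies with the types the firm wrongly thinks are present. Those in $A$ must be willing to stay, and the others must be willing to leave. Each type that leaves needs a pause of its own, starting from the beliefs already distorted in favor of $i$. That pause has further leavers, and so on.

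Two facts close this recursion. First, $A$ can be chosen so that every type's target wage stays plausible throughout the pause. Second, an increment that is worthwhile for the leaver and too costly for the others leaves room to adjust all the targets slightly. After a bounded number of departures, the targets reach a separating allocation of the rational game, which can be approximated from any belief.

For an illustration, take the numerical example of Lin and Tan: two equally likely types with productivities $1$ and $2$, and cost $e/\theta$. With $T=1$, all outcomes converge to zero education and wage $3/2$ as $\chi\to1$. With $(1-\chi)T\to\infty$, the limit set is
$$1\le w_1\le\tfrac32\le w_2\le2,\qquad 0\le x_1\le w_1-1,\qquad w_2-w_1\le x_2-x_1\le2(w_2-w_1).$$

## 4 Cursed Intuitive Criterion

Lin and Tan define their criterion for one period. We impose it in every period. At a history $h$ with $s$ periods left, let $v_j(h)$ be type $j$'s continuation payoff, excluding sunk education. By (1), the final wage cannot exceed
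$$\bar w(h)=\chi^sm(\mu(h))+(1-\chi^s)\theta_n .$$
An off-path increment $b$ is *dominated for $j$* if $v_j(h)>t_j\bar w(h)-b$.

**Definition 3.** A $\chi$-CSE passes the *cursed intuitive criterion* if the following holds at every history $h$, for every off-path $b$ that is not dominated for all types: each type $j$ for which $b$ is dominated receives the least possible weight, $\mu_j(hb)=\chi\mu_j(h)$.

**Remark 1.** For $T=1$, this is the test Lin and Tan use to prove their Proposition 5. Their Definition 5 allows best responses to all beliefs, which amounts to replacing $\bar w(h)$ by $\theta_n$. Our results hold for both versions.

**Proposition 3.** *The equilibria in Proposition 2 can be chosen to pass the cursed intuitive criterion. Corollary 1 remains true if $\mathcal E(\chi,T)$ is restricted to pure equilibria that pass it.*

In the two-type example, the criterion selects a single point when $T=1$, but leaves a four-dimensional set in the limit. A deviation large enough to be dominated for anyone can be attributed to the highest type. That raises the firm's estimate by only $O(1-\chi)$, and later play can make the deviation unprofitable.

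## 5 Application: Wage Dispersion in Labor Markets

If $T=1$, or if the firm is Bayesian ($\chi=0$), the equilibrium wage is the true conditional expectation of $\chi\bar\theta+(1-\chi)\theta$. Every type can also secure a wage of $\chi\bar\theta+(1-\chi)\theta_1$ at no cost. In either case, every equilibrium therefore satisfies
$$\mathbb E[w]=\bar\theta,\qquad \operatorname{Var}(w)\le(1-\chi)^2\operatorname{Var}(\theta),\qquad \mathbb E[\text{cost}]\le(1-\chi)(\bar\theta-\theta_1). \tag{2}$$
Cursedness and gradual education together can violate all three statements, even with the factors $1-\chi$ removed.

**Corollary 2.** *Let $F$ be uniform on $n\ge17$ equally spaced types from $1$ to $2$, let $t_j=\theta_j$, and put $\xi=2/\sqrt n$. Every nondecreasing wage schedule with values in $[1+\xi,2-\xi]$ occurs in $\mathcal A$. In particular, $\mathcal A$ contains allocations in which:*

1. *all types earn $2-\xi$ with no education, although $\bar\theta=3/2$;*
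2. *the wage variance tends to $1/4$ as $n\to\infty$, although $\operatorname{Var}(\theta)\to1/12$;*
3. *the expected cost of education tends to $\ln2$, although $\bar\theta-\theta_1=1/2$.*

We obtain these outcomes as limits when $\chi\to1$. The direction of the effect can be reversed at any intermediate degree of cursedness.

**Proposition 4.** *Suppose some type $i$ with $2\le i\le n-2$ satisfies*
$$\theta_i>\bar\theta\qquad\text{and}\qquad t_{i-1}(\theta_n-\theta_i)\ge t_{i+1}(\theta_{i+2}-\theta_i). \tag{3}$$
*There is $\bar\rho>0$, depending only on $(\theta,t,F)$, with the following property. Whenever $\chi\in(0,1)$, $T\ge2$ and $\chi^{T-1}<\bar\rho$, some pure $\chi$-CSE passes the cursed intuitive criterion and has*
$$\mathbb E[w]>\bar\theta,\qquad\operatorname{Var}(w)>\operatorname{Var}(\theta),$$
*and a higher expected cost of education than the rational Riley allocation.*

On the uniform grid above, (3) holds with $i=n-3$ for every $n\ge8$. The requirement $\chi^{T-1}<\bar\rho$ holds for any fixed $\chi$ when $T$ is large, and for $T=2$ when $\chi$ is small.

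These results concern what can happen in equilibrium. Compressed wages remain possible at every horizon, since repeating the Riley separation each period yields the wages $\chi^T\bar\theta+(1-\chi^T)\theta_j$. But compression is no longer implied by CSE and the cursed intuitive criterion once education is observed in stages.

Our constructions use the period-by-period updating of CSE, and we make no claim about the alternative concept of Cohen and Li (2022). We also leave open the exact equilibrium set at fixed $\chi$, and its limit when $(1-\chi)T$ tends to a positive constant.

## Appendix A: Omitted Proofs

Throughout, $\varepsilon=1-\chi$, $\Delta_j=\theta_{j+1}-\theta_j$, and $\mathbf 1_i$ is the $i$th unit vector.

### Proof of Proposition 1

Fix an equilibrium with payoff vector $v$, and fix a type $j$. Put $y=m_j^+(F)$ and define the linear function
$$\Phi(\mu)=\mu_j(\theta_j-y)+\sum_{l\ne j}\mu_l(\theta_l-y)^+=\max_{A\ni j}\sum_{l\in A}\mu_l(\theta_l-y).$$
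Then $\Phi(F)\le0$, and $m(\mu)-y\le\Phi(\mu)$ for every belief $\mu$.

Suppose $\Phi(\mu(h))\le0$. By (1), $\sum_b\bar\sigma(b|h)\Phi(\nu(hb))=\Phi(\mu(h))$. An on-path increment that type $j$ does not use has $\nu_j(hb)=0$, and hence $\Phi(\nu(hb))\ge0$. So some increment that $j$ does use has $\Phi(\nu(hb))\le0$. For that increment, $\Phi(\mu(hb))\le0$ as well.

By induction, type $j$ reaches with positive probability a terminal history along which every $\nu$ has $\Phi(\nu)\le0$. The final belief is $\chi^TF+(1-\chi^T)\bar\nu$, where $\bar\nu$ is an average of these $\nu$. The wage there is at most $\chi^T\bar\theta+(1-\chi^T)m_j^+(F)$. Symmetrically, $j$ reaches with positive probability a terminal history with wage at least $\chi^T\bar\theta+(1-\chi^T)m_j^-(F)$.

Some convex combination $(x_j,w_j)$ of the two terminal education–wage pairs has its wage between these bounds. Each pair gives type $j$ exactly $v_j$. Each gives any other type $l$ at most $v_l$, since $l$ can copy the history. The convex combination inherits both properties.

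Doing this for every $j$ gives an incentive compatible allocation $a$ with payoff vector $v$. If the equilibrium yields an allocation, that allocation is $a$. Never studying secures a wage of at least $\chi^T\bar\theta+(1-\chi^T)\theta_1$. Hence $(a-\chi^Ta^0)/(1-\chi^T)$ satisfies all the conditions of Definition 2. The second inclusion follows from convexity. $\blacksquare$

### Three Lemmas

Let $G(\mu,\tau)$ be the game with full-support initial belief $\mu$ and $\tau$ periods. Payoffs are linear in $x$, so every continuation game has this form once sunk education is dropped. The horizon is finite, so it suffices to check one-period deviations.

Call an equilibrium *robust* if it is pure and, after every off-path $b$ at every history, either $\nu=\delta_n$ or $b$ is undominated for every type in the support of $\nu$.

A robust equilibrium passes both versions of the criterion. Replacing $\bar w(h)$ by $\theta_n$ only makes fewer increments dominated, so only the case $\nu=\delta_n$ needs an argument. Let $W$ be either wage bound. Type $j$ can copy type $n$, so $v_j(h)\ge v_n(h)-(t_n-t_j)W$. Thus an increment dominated for $n$ is dominated for all types, and $\nu=\delta_n$ is always permitted.

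**Lemma 1 (repetition).** *Partition the types into blocks of consecutive types, with top block $\{n\}$. Write $P^+$ for the block after $P$, and let $\omega_P=m(\mu(\cdot|P))$. For each $s\le\tau$, let $z^s$ assign an education level to each block, with zero for the lowest, so that each type weakly prefers its own block's pair $(z_P^s,\omega_P)$ to those of the other blocks. Suppose that*
$$\sum_{p=1}^s\big[t_j(\theta_n-\omega_P)+z_P^p\big]\ge z^s_{P^+}\qquad\text{for all }s\le\tau,\ P\ne\{n\},\ j\in P. \tag{A.1}$$
*Then $G(\mu,\tau)$ has a robust equilibrium in which block $P$ earns $\chi^\tau m(\mu)+(1-\chi^\tau)\omega_P$ and has education $\sum_{s\le\tau}\varepsilon\chi^{s-1}z_P^s$.*

*Proof.* Incentive compatibility makes $z^s_P$ strictly increasing in $P$. After any history with $s$ periods left, let block $P$ add $\varepsilon\chi^{s-1}z_P^s$. After any increment $b$, set $\nu=\mu(\cdot|P)$, where $P$ is the highest block whose prescribed increment is at most $b$. Beliefs conditional on a block never change, so (1) holds.

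If the increment with $s$ periods left is attributed to $P(s)$, the final wage is $\chi^\tau m(\mu)+\sum_s\varepsilon\chi^{s-1}\omega_{P(s)}$. Payoffs are therefore additive across periods, and the prescribed increment is optimal in each.

If $b$ is attributed to the top block, then $\nu=\delta_n$. If it is attributed to another block $P$, then for $j\in P$,
$$t_j\bar w(h)-v_j(h)=\sum_{p\le s}\varepsilon\chi^{p-1}\big[t_j(\theta_n-\omega_P)+z_P^p\big]\ge\varepsilon\chi^{s-1}z^s_{P^+}>b .$$
So $b$ is undominated for $j$. $\blacksquare$

Call $z$ a *separating schedule* if $z_1=0$ and $(z,\theta)$ is incentive compatible. The latter condition is equivalent to $t_j\Delta_j\le z_{j+1}-z_j\le t_{j+1}\Delta_j$ for all $j<n$. Hence $r\le z\le(t_n/t_1)r$. Fix an integer $L>t_n/t_1$.

With singleton blocks and separating schedules, every summand in (A.1) is at least $r_{j+1}$. Lemma 1 therefore gives two robust equilibria.

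* *Repeated Riley.* Take $z^s=r$ for all $s$. Type $j$ earns $\chi^\tau m(\mu)+(1-\chi^\tau)\theta_j$ and has education $(1-\chi^\tau)r_j$.
* *Long separation with schedule $z$.* Take $z^s=r$ for $s\le L$ and $z^s=z$ for $s>L$. The allocation is within $O(\varepsilon+\chi^\tau)$ of $(z,\theta)$, uniformly in $\mu$.

**Lemma 2 (idling).** *For all small $\varepsilon$, all $\tau\ge L$ and all $\mu$, the game $G(\mu,\tau)$ has a robust equilibrium in which type $j$ earns $\chi^Lm(\mu)+(1-\chi^L)\theta_j$ and has education $(1-\chi^L)r_j$. Its payoffs satisfy $I_j(\mu)=t_jm(\mu)+O(\varepsilon)$, uniformly in $\mu$.*

*Proof.* Take $\varepsilon$ small enough that $t_1(1-\chi^L)\ge t_n\varepsilon$. All types add zero until $L$ periods remain, and then play repeated Riley.

Consider $b>0$ at a history with $s>L$ periods left and current mean $m$. If $b\ge t_n\varepsilon(\theta_n-m)$, set $\nu=\delta_n$. The final wage rises by at most $\varepsilon(\theta_n-m)$, so no type gains. Otherwise set $\nu=\delta_1$, which lowers the wage. Since $I_1\le t_1m$,
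$$t_1\bar w(h)-I_1\ge t_1(1-\chi^s)(\theta_n-m)>b,$$
so $b$ is undominated for type 1. $\blacksquare$

For a strictly increasing wage vector $w$, let $D(w)$ be the open set of full-support beliefs $\mu$ with $m_j^-(\mu)<w_j<m_j^+(\mu)$ for all $j$. These two inequalities are equivalent, respectively, to
$$w_j-\theta_j+\sum_{l\ne j}\frac{\mu_l}{\mu_j}(w_j-\theta_l)^+>0,\qquad \theta_j-w_j+\sum_{l\ne j}\frac{\mu_l}{\mu_j}(\theta_l-w_j)^+>0. \tag{A.2}$$
In particular, type $j$'s inequalities survive any change of belief that lowers none of the ratios $\mu_l/\mu_j$.

**Lemma 3 (moving the belief).** *Let $\mu\in D(w)$, let $i$ be a type, and let $\zeta>0$. There are a set $A\ni i$ and $\alpha\in[0,1)$ such that $\mu^\beta=(1-\beta)\mu+\beta\mu(\cdot|A)$ lies in $D(w)$ for all $\beta\in[0,\alpha]$, and $|m(\mu^\alpha)-w_i|<\zeta$.*

*Proof.* If $m(\mu)=w_i$, take $\alpha=0$. The other two cases are symmetric, so suppose $m(\mu)<w_i$. Let
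$$A=\{i\}\cup\{l>i:\theta_l>w_i\}.$$
Then $m(\mu(\cdot|A))>w_i$. This is immediate if $\theta_i>w_i$, and otherwise it is the second inequality in (A.2) for type $i$. Choose $\alpha$ with $w_i-\zeta<m(\mu^\alpha)<w_i$, and let $\beta\le\alpha$.

For $j\notin A$, no ratio $\mu_l/\mu_j$ falls, so (A.2) persists. For $j\in A$, we have $m_j^-(\mu^\beta)\le m(\mu^\beta)<w_i\le w_j$, which is the first inequality. The second is automatic if $\theta_j>w_j$. Otherwise, every $l$ contributing to its sum has $\theta_l>w_j\ge\max\{\theta_j,w_i\}$. Such an $l$ belongs to $A$, so the sum is unchanged. $\blacksquare$

### Proof of Propositions 2 and 3

Call an allocation *regular* if $x_1=0$, all incentive constraints between distinct types are strict, and $F\in D(w)$. Strict incentive compatibility makes $w$ and $x$ strictly increasing. Steps 1–5 approximate a regular allocation $(x,w)$ by robust equilibria. Step 6 treats the rest of $\mathcal A$.

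**Step 1: A path of targets.**

Fix a separating schedule $z$ with strict incentive constraints. By compactness, there is $\kappa>0$ such that every allocation $(x',w')$ on the segment from $(x,w)$ to $(z,\theta)$, with payoffs $u'_j=t_jw'_j-x'_j$, satisfies
$$t_lw'_j-x'_j\le u'_l-\kappa\ \ (l\ne j),\qquad x'_j\ge\kappa\ \ (j\ge2),\qquad u'_j\le t_j\theta_n-\kappa\ \ (\text{all }j). \tag{A.3}$$

Fix any $\gamma$ with $0<\gamma\le\kappa/(2n+2)$. For $k=0,\dots,N$, put
$$(x^k,w^k)=(1-k/N)(x,w)+(k/N)(z,\theta),$$
and let $u^k$ be its payoff vector. Choose $N$ so large that each coordinate of $u^k$ and of $t_nw^k$ changes by at most $\gamma/8$ from $k$ to $k+1$. Note that $u_1^k=t_1w_1^k$.

Let $D_k=D(w^k)$ for $k<N$, and let $D_N$ be the set of all full-support beliefs. For $k<N$ and full-support $\mu$,
$$m_j^-(\mu)\le w_j^k\le m_j^+(\mu)\ \text{ for all }j\quad\Longrightarrow\quad\mu\in D_{k+1}. \tag{A.4}$$
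This is trivial if $k+1=N$. Otherwise $w_j^{k+1}$ is a convex combination of $w_j^k$ and $\theta_j$ with positive weights. For $1<j<n$, the point $\theta_j$ is interior to $[m_j^-(\mu),m_j^+(\mu)]$. For $j\in\{1,n\}$, it is an endpoint different from $w_j^k$. In both cases $w_j^{k+1}$ is interior. In particular, $D_k\subseteq D_{k+1}$.

**Step 2: The induction.**

Say that a statement about $G(\mu,\tau)$ holds *eventually on* an open set $D$ if each $\mu^*\in D$ has a neighborhood $U$ and constants $\varepsilon_0,C>0$ such that the statement holds whenever $\mu\in U$, $\varepsilon<\varepsilon_0$ and $\varepsilon\tau\ge C$. The constants can then be chosen uniformly on a neighborhood of any compact subset of $D$. We prove two claims by downward induction on $k$.

> **$(H_k)$, for $k\le N$.** Eventually on $D_k$, for each $i\ge2$ there is a robust equilibrium with payoff vector within $\gamma/8$ of $u^k+i\gamma\mathbf 1_i$, in which type $i$'s wage is within $\gamma/t_n$ of $w_i^k$.

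> **$(Z_k)$, for $k<N$.** Eventually on $D_k$, there are robust equilibria $\sigma^+$ and $\sigma^-$ as follows. In both, each type $j\ge2$ has payoff exactly $u_j^k$ and a wage within $\gamma/t_n$ of $w_j^{k+1}$, and type 1 has no education. Type 1's payoff lies in $(u_1^k,u_1^k+\gamma/2]$ under $\sigma^+$, and in $[u_1^k-\gamma/2,u_1^k]$ under $\sigma^-$.

By (A.3), $z-i\gamma\mathbf 1_i$ is a separating schedule for $i\ge2$. Long separation with this schedule proves $(H_N)$, because $\chi^\tau\le e^{-\varepsilon\tau}$. In Steps 3–5, fix $k<N$ and assume $(H_{k+1})$.

**Step 3: Exits and off-path increments.**

At a history with belief $\mu$, define *exit $j$*, for $j\ge2$, as follows. Take the equilibrium that $(H_{k+1})$ provides for type $j$ at the belief $\chi\mu+\varepsilon\delta_j$, with one period fewer. Let $v$ be its payoff vector. Exit $j$ consists of the increment $b_j=v_j-u_j^k$, followed by $\nu=\delta_j$ and that equilibrium. These exits exist eventually on $D_{k+1}$.

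We have $|b_j-j\gamma|\le\gamma/4$. So the increments $b_j$ are distinct and lie in $[7\gamma/4,(n+1)\gamma)$. Also, $v_l\le u_l^k+\gamma/4$ for $l\ne j$. Therefore
$$\text{exit }j\text{ gives type }j\text{ exactly }u_j^k,\text{ and gives each }l\ne j\text{ at most }u_l^k-\gamma. \tag{A.5}$$

Steps 4 and 5 specify play along an initial run of zero increments, of length $O(1/\varepsilon)$. At each history in the run, they say what follows zero and what follows each on-path increment. Every remaining increment $b>0$ is handled by one rule:

* if $b<(n+1)\gamma$, it is followed by the same belief and continuation as zero;
* if $b\ge(n+1)\gamma$, it is followed by the same belief and continuation as exit $n$.

Such an increment is worse for every type than zero or exit $n$, respectively. It thus suffices to check deviations to zero, to exits, and to on-path increments.

The rule also ensures robustness. Along these runs we will have $v_j(h)\le u_j^k+n\gamma$. If $\varepsilon\tau$ is large, then also $t_n(\theta_n-\bar w(h))\le\gamma$. For $0\le b<(n+1)\gamma$, (A.3) gives
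$$v_j(h)+b\le t_j\theta_n-\kappa+(2n+1)\gamma\le t_j\theta_n-\gamma\le t_j\bar w(h).$$
These increments are undominated for every type, and the larger off-path increments have $\nu=\delta_n$.

**Step 4: Proof of $(Z_k)$.**

Fix $\mu^*\in D_k$. Raise the first coordinate of $w^k$ slightly, keeping the vector strictly increasing and strictly plausible at $\mu^*$. Apply Lemma 3 to this vector, with $i=1$ and small $\zeta$. It gives $A\ni1$, $\alpha<1$, and a segment from $\mu^*$ to a belief whose mean exceeds $w_1^k$. This segment lies in $D_k$, since $m_1^-=\theta_1<w_1^k$.

From its endpoint, continue straight toward $\delta_1$ until the mean equals $w_1^k$. On this second segment, beliefs have full support, and no ratio $\mu_l/\mu_j$ with $j\ge2$ falls. Moreover, $\theta_1<w_1^k\le m(\mu)\le m_1^+(\mu)$. By (A.4), the union $\Gamma$ of the two segments is a compact subset of $D_{k+1}$.

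Let $\mu$ be near $\mu^*$, and let $Q\ge0$ be the least integer with $1-\chi^Q\ge\alpha$. As long as only zeros have been observed, play is as follows.

1. In the first $Q$ periods, types in $A$ add zero and every other type takes its own exit. After $p\le Q$ zeros, the belief is $\chi^p\mu+(1-\chi^p)\mu(\cdot|A)$.
2. After that, type 1 adds zero and every other type takes its own exit. The belief moves toward $\delta_1$. The idling payoff $I_1$ starts above $u_1^k$ by a margin independent of $\varepsilon$, and falls toward $t_1\theta_1<u_1^k$ in steps of size $O(\varepsilon)$.
3. For $\sigma^+$, play switches to idling at the last belief in the second phase with $I_1>u_1^k$. For $\sigma^-$, it switches one period later.

For $\mu$ close to $\mu^*$ and small $\varepsilon$, the second phase is nonempty, the run lasts $O(1/\varepsilon)$ periods, and its beliefs stay arbitrarily close to $\Gamma$. All exits therefore exist when $\varepsilon\tau$ is large. The exit increments are distinct and positive, so the beliefs obey (1).

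At the switch, type 1 receives $v_1=u_1^k+O(\varepsilon)$, on the required side of $u_1^k$. It has no education, because $r_1=0$. The mean at the switch is $w_1^k+O(\varepsilon)$. By (A.3), idling gives each type $j\ge2$ the payoff $t_jw_1^k+O(\varepsilon)<u_j^k$.

Every type $j\ge2$ exits in the period before the switch. Working backward, the payoff vector at each history before the switch is $(v_1,u_2^k,\dots,u_n^k)$. By (A.5), no type $j\ge2$ gains from zero or from any exit. An exit gives type 1 at most $u_1^k-\gamma<v_1$. So both profiles are robust equilibria. Each type $j\ge2$ takes its own exit at some point, and $(H_{k+1})$ gives the bound on its wage.

**Step 5: Proof of $(H_k)$.**

We can now define *exit 1*. Take $\sigma^+$ at the belief $\chi\mu+\varepsilon\delta_1$, and let $v_1$ be its payoff to type 1. The exit consists of the increment $b_1=v_1-u_1^k\in(0,\gamma/2]$, followed by $\nu=\delta_1$ and $\sigma^+$. It gives type 1 exactly $u_1^k$, and each $l\ge2$ less than $u_l^k$. Eventually on $D_k$, all $n$ exits exist and have distinct positive increments.

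Fix $\mu^*\in D_k$ and $i\ge2$. Apply Lemma 3 to $w^k$ with $\zeta=\gamma/(2t_n)$. This gives $A\ni i$ and $\alpha$, and we define $Q$ as before. From $\mu$ near $\mu^*$, as long as only zeros have been observed, play is as follows.

1. In the first $Q$ periods, types in $A$ add zero and every other type takes its own exit. Let $\mu'$ be the belief after $Q$ zeros.
2. In the next period, every type other than $i$ takes its own exit. Type $i$ adds
$$b^*=I_i(\chi\mu'+\varepsilon\delta_i)-u_i^k-i\gamma,$$
which is followed by $\nu=\delta_i$ and idling. Zero is now off path, and is followed by $\nu=\delta_1$ and $\sigma^-$.

For $\mu$ close to $\mu^*$ and small $\varepsilon$, the beliefs stay near a compact segment in $D_k$. So all these continuations exist when $\varepsilon\tau$ is large. By the choice of $\zeta$, type $i$'s wage is within $\gamma/t_n$ of $w_i^k$, and
$$|I_l(\chi\mu'+\varepsilon\delta_i)-t_lw_i^k|<\gamma\qquad\text{for every }l .$$
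Hence $b^*>x_i^k-(n+1)\gamma\ge(n+1)\gamma$. Thus $b^*$ is positive and differs from every exit increment, and (1) holds.

A type $l\ne i$ that adds $b^*$ receives less than
$$t_lw_i^k-x_i^k+(n+2)\gamma\le u_l^k-\kappa+(n+2)\gamma\le u_l^k .$$
The exits and $\sigma^-$ give every type $l$ at most $u_l^k$. So no type gains by deviating in period $Q+1$, and the payoff vector there is exactly $u^k+i\gamma\mathbf 1_i$.

In each earlier period, zero leads to this same vector. Type $i$ strictly prefers zero to every exit. Each other type is indifferent between zero and its own exit, and gains from no other exit. This proves $(H_k)$ and completes the induction.

Now apply $(Z_0)$. Type 1 has no education and a wage within $\gamma/(2t_1)$ of $w_1$. Each type $j\ge2$ has payoff $u_j^0$ and a wage within $9\gamma/(8t_n)$ of $w_j$, so its education is within $9\gamma/8$ of $x_j$. Since $\gamma$ can be arbitrarily small, robust equilibria approximate $(x,w)$ to any given accuracy, eventually on $D(w)$.

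**Step 6: General allocations.**

The allocations with $x_1>0$, strict incentive compatibility, strict individual rationality and $F\in D(w)$ are dense in $\mathcal A$. Indeed, one of them is given by $w_j=(\theta_j+\bar\theta)/2$ and $x_j=z_j/2+d$, for small $d>0$. Mixing it into any point of $\mathcal A$ makes all these inequalities strict. Let $a=(x,w)$ be such an allocation.

Subtracting $x_1$ from every education level gives a regular allocation $a'$.

We also need a punishment. Put $y_0=w_1-x_1/t_1\in(\theta_1,w_1)$. The pair $(0,y_0)$ is as good as $(x_1,w_1)$ for type 1, and worse for all higher types. Replacing type 1's pair in $a$ by $(0,y_0)$ therefore gives a regular allocation. Now lower $y_0$ slightly, and raise $x_2,\dots,x_n$ slightly. The result $a''$ is regular and gives every type strictly less than $a$ does.

In the first period, let all types add $x_1$. The belief stays at $F$, and play continues with a robust equilibrium approximating $a'$. After any other first increment, set $\nu=\delta_n$ and continue with a robust equilibrium approximating $a''$. This exists for small $\varepsilon$ and large $\varepsilon T$, because $\chi F+\varepsilon\delta_n$ is near $F$. If both approximations are close enough, no deviation pays. The resulting equilibrium is robust and approximates $a$.

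Finally, $\mathcal A$ is compact, so finitely many such allocations form an $\eta/2$-net. Approximating each within $\eta/2$ gives constants $\bar\chi$ and $C$ that work for all of $\mathcal A$. $\blacksquare$

### Proof of Corollary 1

As $\chi\to1$, we have $\chi^T\to0$ exactly when $\varepsilon T\to\infty$, and $\chi^T\to1$ exactly when $\varepsilon T\to0$. Repeated Riley shows that $\mathcal E(\chi,T)$ always contains $\chi^Ta^0+(1-\chi^T)(r,\theta)$. Both "if" statements now follow from Propositions 1 and 2.

If $\chi^T\not\to0$, Proposition 1 keeps $w_n$ away from $\theta_n$ along a subsequence, so $(r,\theta)\in\mathcal A$ is not approached. If $\chi^T\not\to1$, the repeated Riley allocation does not converge to $a^0$.

All the equilibria used are robust, which also proves the second sentence of Proposition 3. $\blacksquare$

### Proof of Corollary 2

Let $q=\lceil\sqrt n\,\rceil$. The top $q$ types have mean $2-\frac{q-1}{2(n-1)}\ge2-1/\sqrt n$. Adding one more type lowers this mean by at most $1/(q+1)$. Thus $m_j^+(F)\ge2-\xi$ for every $j$, and symmetrically $m_j^-(F)\le1+\xi$.

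Given a nondecreasing $w$ in this range, put $x_1=0$ and $x_{j+1}=x_j+t_j(w_{j+1}-w_j)$. This allocation lies in $\mathcal A$. Part 1 is the constant schedule $2-\xi$. For part 2, pay $1+\xi$ to the lowest $\lfloor n/2\rfloor$ types and $2-\xi$ to the rest.

For part 3, give every type $w=2-\xi$ and $x=1-\xi$. This is individually rational, and its expected cost is $(1-\xi)\mathbb E[1/\theta]\to\ln2$. $\blacksquare$

### Proof of Proposition 4

We modify the repeated Riley equilibrium of $G(F,T)$ after a single history, the first increment of type $i$. The belief there is $\mu=\chi F+\varepsilon\delta_i$.

**Step 1: A continuation in which $i$ and $i+1$ pool.**

Use singleton blocks, except for $P=\{i,i+1\}$. Then $\omega_P=\theta_i+d$, where
$$d=\frac{\chi F_{i+1}\Delta_i}{1-\chi+\chi(F_i+F_{i+1})},\qquad\text{so}\qquad\chi F_{i+1}\Delta_i\le d<\Delta_i .$$
Give each type $j<i$ the education level $r_j$, and give $P$ the level $r_i+t_id$. Give each higher block the level that makes the highest type of the preceding block indifferent.

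Between consecutive blocks, the ratio of the education gap to the wage gap lies between the $t$-values of the two adjacent types. The schedule is therefore incentive compatible. Use it in every period.

For (A.1), it suffices that for each type $j$ in a block $B\ne\{n\}$, the quantity $t_j(\theta_n-\omega_B)$ is at least the education gap to the next block. This is immediate except for the blocks $\{i-1\}$ and $P$. For these it reduces to
$$t_{i-1}(\theta_n-\theta_i)\ge t_id,\qquad t_i(\theta_n-\theta_i-d)\ge t_{i+1}(\theta_{i+2}-\theta_i-d).$$
Both follow from (3). Lemma 1 gives a robust equilibrium of $G(\mu,T-1)$.

**Step 2: The first period.**

Let $R_j=t_j\theta_j-r_j$, and let $R'_j$ be type $j$'s payoff from its block's pair in the new schedule. Then $R'_j=R_j$ for $j\le i$. For $j>i$, both sequences increase by $(t_{j+1}-t_j)\theta_{j+1}$ from $j$ to $j+1$. Finally,
$$R'_{i+1}-R'_i=(t_{i+1}-t_i)\omega_P<(t_{i+1}-t_i)\theta_{i+1}=R_{i+1}-R_i .$$
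Hence $R'\le R$.

Substituting the new continuation changes type $j$'s payoff from $i$'s first increment by $(1-\chi^{T-1})(R'_j-R_j)$. This is nonpositive, and zero for $j=i$. First-period choices remain optimal and equilibrium payoffs are unchanged, so the modified equilibrium is robust.

**Step 3: Wages and costs.**

Put $d'=(1-\chi^{T-1})d$. Relative to repeated Riley, type $i$'s wage rises by $d'$ and its education rises by $t_id'$. The other types' outcomes are unchanged. Thus $\mathbb E[w]=\bar\theta+F_id'>\bar\theta$, and
$$\operatorname{Cov}(w,\theta)-\operatorname{Var}(\theta)=F_id'(\theta_i-\bar\theta)-\chi^T\operatorname{Var}(\theta),$$
$$\mathbb E[\text{cost}]-\sum_jF_j\frac{r_j}{t_j}=F_id'-\chi^T\sum_jF_j\frac{r_j}{t_j}.$$

Divide both right-hand sides by $\chi$, and use $d'/\chi\ge(1-\chi^{T-1})F_{i+1}\Delta_i$. Both are positive once $\chi^{T-1}$ is below a constant depending only on $(\theta,t,F)$. By the Cauchy–Schwarz inequality,
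$$\operatorname{Var}(w)\ge\frac{\operatorname{Cov}(w,\theta)^2}{\operatorname{Var}(\theta)}>\operatorname{Var}(\theta).\qquad\blacksquare$$
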